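\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\de}{\boldsymbol{\delta}}
\newcommand{\err}{\mathrm{err}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\LARGE\bf The Cost of Resampling in Evolution Strategies on a Linear Problem with Many Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
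\maketitle

\begin{abstract}
This paper determines the cost of handling constraints by resampling when an Evolution Strategy optimizes a linear function in dimension $n$ and $n$ linear constraints meet at the optimum. We first take orthogonal constraints and a constant step-size. The $(1,\lambda)$-ES then spends, in geometric mean, $\exp(\kappa c_\lambda\sqrt n+O(n^{1/4}))$ draws on each feasible offspring, where $c_\lambda$ is the progress coefficient and $\kappa\approx0.66$ is explicit. We then show that step-size adaptation cannot avoid this cost. At a well-conditioned vertex with balanced constraint angles and initial distances, the $(\mu/\mu_w,\lambda)$-ES and the $(1+1)$-ES need $\exp(\Omega(\sqrt n))$ draws to approach the optimum. This holds for every rule that sets one step-size per iteration, even a rule that knows the problem. On orthogonal constraints the bound is tight: the best rule for the $(1,\lambda)$-ES takes $\exp(\Theta(\sqrt{n\ln\lambda}))$ draws. On the same problem, ignoring the objective function in most iterations reduces the running time to $O(n^2)$.
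\end{abstract}

\section{Introduction}

In black-box optimization a constraint is often known only through a test that accepts or rejects a point. An Evolution Strategy (ES), which draws candidates from a normal distribution and moves towards the best ranked ones, has an obvious way to use such a test: it draws again until the candidate is accepted. Resampling has no parameter, and it never evaluates the objective function outside the feasible domain.

The theory of resampling has been built on a linear function with one linear constraint. Arnold and Brauer \cite{ab08} and Arnold \cite{a11,a13} described this problem through steady-state models. Chotard, Auger and Hansen \cite{cah14} proved that with a constant step-size the normalized distance to the constraint is a geometrically ergodic Markov chain, and deduced that the $(1,\lambda)$-ES progresses at a constant speed. The analysis was extended to cumulative step-size adaptation with cumulation parameter one \cite{cah15} and to other step distributions \cite{ch14}. In these studies the difficult case is a small angle between the gradient and the constraint normal, where an adapted step-size may collapse. The cost is measured in $f$-calls, which loses little, since one linear constraint rejects at most half of the draws. Conical constraints and several linear constraints have been analysed for other techniques, namely repair \cite{sb19} and augmented Lagrangians \cite{aah17}.

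In this paper we ask whether resampling remains viable when many constraints are active, as they are at the solution of a linear program. Infeasible candidates are known to be frequent in high dimension \cite{k24}, and a parent placed in the corner of a box needs $2^n$ draws per offspring. This does not settle the question. The algorithm is not placed in the corner, resampling pushes it away from the boundary, and from any interior point a small enough step-size makes almost every draw feasible. One may therefore hope that a good step-size rule keeps the cost polynomial, as the methods designed for membership oracles do \cite{lsv18}.

We prove that no such rule exists, and we find the true order of the cost, which is $\exp(\Theta(\sqrt n))$. For a constant step-size we obtain the leading constant in the exponent (Theorem~\ref{th:exact}) and an upper bound on the expected running time (Theorem~\ref{th:upper}). Our main result (Theorem~\ref{th:lower}) is the lower bound for arbitrary step-size rules. It says that an ES which has not yet paid this cost cannot leave the neighbourhood of the gradient line through its starting point, and so cannot slide along the constraints to the optimum. The upper bound also gives a remedy, which is to select less often. We know of no earlier result that determines how the cost of resampling in an ES grows with the number of active constraints.

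Some ideas come from other fields. Without selection, the ES is the Gaussian version of the speedy walk of Kannan, Lov\'asz and Simonovits \cite{kls97}, whose reversibility we use. The proof of Theorem~\ref{th:exact} borrows the Donsker--Varadhan bound on Dirichlet forms and the local equilibrium argument of Guo, Papanicolaou and Varadhan \cite{dv75,gpv88}. The order $n^2$ of our remedy is also that of the random walk Metropolis algorithm on a hypercube \cite{nry12}.

Section~\ref{sc:pr} defines the algorithms and the problem, and Section~\ref{sc:prelim} studies the distribution of one step. Section~\ref{sc:cst} treats the constant step-size and Section~\ref{sc:adapt} treats arbitrary step-size rules. Section~\ref{sc:discuss} discusses the scope of the results.

\subsection*{Notations}

We write $\varphi$ for the standard normal density in any dimension, $\Phi$ for the univariate distribution function, and $\N$ for a standard normal vector. The $j^{\rm th}$ smallest of $\lambda$ independent standard normal variables is $\mathcal N_{j:\lambda}$, and $c_\lambda=\E\,\mathcal N_{\lambda:\lambda}$. Recall that $c_\lambda$ is of order $\sqrt{\ln\lambda}$, with $1/\sqrt\pi=c_2\le c_\lambda\le\sqrt{2\ln\lambda}$. The functions
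\[
\psi=-\ln\Phi,\qquad h=\varphi/\Phi
\]
are decreasing, and $\psi\le(1-\Phi)/\Phi\le\sqrt{\pi/2}\,h$ on $\R_+$. The Euclidean norm is $\|\cdot\|$, the scalar product is $\x.\y$, and inequalities between vectors hold coordinatewise. Unless another dependence is stated, $C$ is an absolute constant whose value may change from line to line. Asymptotic statements are for $n\to\infty$ with the population size and the weights fixed.

\section{Problem statement and algorithm definition}\label{sc:pr}

\subsection{Evolution Strategies with resampling}

At iteration $t$ the $(\mu/\mu_w,\lambda)$-ES has a feasible parent $\X_t\in\R^n$ and a step-size $\sigma_t>0$. It draws independent points $\X_t+\sigma_t\N$ until $\lambda$ of them are feasible. The $\lambda$ corresponding \emph{feasible steps}, sorted from best to worst according to $f$, are $\Z_t^{1:\lambda},\dots,\Z_t^{\lambda:\lambda}$. The new parent is
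\begin{equation}
\X_{t+1}=\X_t+\sigma_t\Z_t^\star,\qquad \Z_t^\star=\sum_{j=1}^\mu w_j\Z_t^{j:\lambda},
\end{equation}
where $\mu<\lambda$ and the weights $w_1\ge\dots\ge w_\mu>0$ sum to one. We set $c_w=-\sum_jw_j\E\,\mathcal N_{j:\lambda}>0$. The case $\mu=1$ is the $(1,\lambda)$-ES of \cite{cah14}, for which $c_w=c_\lambda$.

The $(1+1)$-ES draws points $\X_t+\sigma\N$ until one is both feasible and at least as good as $\X_t$, and this point becomes $\X_{t+1}$. It may change $\sigma$ after every draw. We denote by $\sigma_t$ and $\Z_t^\star$ the step-size and the step of the successful draw. For this algorithm we put $\mu=\lambda=w_1=1$.

A \emph{step-size rule} is any measurable way of choosing the step-size from the previous draws, the data of the problem and independent randomness. In the $(\mu/\mu_w,\lambda)$-ES the choice is made once per iteration. Cumulative step-size adaptation \cite{ho01} and success-based rules are examples. The \emph{running time} is the number of draws, that is, of feasibility tests.

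\subsection{Linear fitness function with $n$ linear constraints}

Let $\A$ be an invertible matrix whose rows $\n_1,\dots,\n_n$ are unit vectors, and let $\av$ be a unit vector. The problem reads
\begin{equation}\label{eq:pb}
\text{maximize } f(\x)=-\av.\x\quad\text{subject to}\quad g_i(\x)=\n_i.\x\ge0,\quad i=1,\dots,n .
\end{equation}
We assume that $\av=\A^T\boldsymbol\xi$ with positive Lagrange multipliers $\xi_i$, so that the origin is the unique optimum. This models a non-degenerate vertex of a linear program, the other constraints being far away. The $i^{\rm th}$ constraint angle $\theta_i$ is given by $\cos\theta_i=\n_i.\av$. We measure the conditioning by a number $\chi\ge1$ such that the eigenvalues of $\A\A^T$ lie in $[1/\chi,\chi]$.

The simplest instance is the \emph{orthant problem}, where $\A$ is the identity and $\av=(1,\dots,1)/\sqrt n$. It consists in minimizing the mean coordinate $\err(\x)=\frac1n\sum_ix_i$ over $\R_+^n$. The algorithms are rotation invariant, so the orientation of the orthant plays no role.

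As in \cite{a11,cah14}, we work with the normalized distances to the constraints,
\[
\de_t=\A\X_t/\sigma_t\in\R_+^n .
\]
A draw is feasible with probability $e^{-\Psi(\de_t)}$, where
\begin{equation}
\Psi(\de)=-\ln\Pr(\de+\A\N\ge0).
\end{equation}
An iteration of the $(\mu/\mu_w,\lambda)$-ES therefore takes $\lambda e^{\Psi(\de_t)}$ draws on average. On the orthant, $\Psi(\de)=\sum_i\psi(\delta_i)$.

\section{Preliminary results and definitions}\label{sc:prelim}

We rely on four known facts about normal and log-concave distributions.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{p73}. Hence a log-concave density on $\R$ has log-concave distribution and survival functions, and a non-decreasing hazard rate.
\item[(F2)] A distribution whose density is $\varphi$ times a log-concave function is the image of $\N$ by a $1$-Lipschitz map, which is the increasing one in dimension one \cite{c00}. By the Gaussian Poincar\'e inequality, an $L$-Lipschitz function has variance at most $L^2$ under such a distribution.
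\item[(F3)] If $\Z$ has density at most $e^K\varphi$, it can be coupled with $\N$ so that $\E\|\Z-\N\|^2\le2K$ \cite{t96}. In particular $|\E R(\Z)-\E R(\N)|\le L\sqrt{2K}$ for every $L$-Lipschitz $R$.
\item[(F4)] For non-negative measurable $f_i$, $\E\prod_if_i(\n_i.\N)\le\prod_i\big(\E f_i(\n_i.\N)^\chi\big)^{1/\chi}$ \cite[Theorem 1(i)]{cdp15}.
\end{itemize}

\subsection{Feasible steps}

Given $\de_t=\de$, a feasible step has the distribution $\nu_{\de}$ with density $e^{\Psi(\de)}\varphi(\z)$ on $\{\z:\de+\A\z\ge0\}$. We count the constraints close to the parent by
\[
\Gamma(\de)=\sum_i\Phi(1-\delta_i).
\]

\begin{lemma}\label{lm:fea}
For $\de\in\R_+^n$ we have $\sum_i\psi(\delta_i)\le\chi\Psi(\de)$ and $\Gamma(\de)\le C\sqrt{\chi n\Psi(\de)}$. If $\Z$ has density at most $e^K\varphi$, then
\begin{equation}\label{eq:count}
\sum_i\Pr(\delta_i+\n_i.\Z\le1)\le\chi K+2\Gamma(\de).
\end{equation}
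\end{lemma}

\begin{proof}
The first inequality is (F4) for the indicator functions of $[-\delta_i,\infty)$. The second follows from the Cauchy--Schwarz inequality, because $\Phi(1-x)^2\le C\psi(x)$ on $\R_+$. For the third, let $J(\z)$ be the number of indices with $\delta_i+\n_i.\z\le1$. By (F4),
\[
\E e^{J(\N)/\chi}\le\prod_i\big(1+(e-1)\Phi(1-\delta_i)\big)^{1/\chi}\le e^{2\Gamma(\de)/\chi}.
\]
Jensen's inequality then gives $\exp(\E J(\Z)/\chi)\le e^{K+2\Gamma(\de)/\chi}$.
\end{proof}

\subsection{Selected step}

For $\Z\sim\nu_{\de}$, let $q$ and $Q$ be the density and the distribution function of $S=\av.\Z$, and put $I=q\circ Q^{-1}$. By (F1), $q/\varphi$ is log-concave. By (F2), $Q^{-1}\circ\Phi$ is therefore $1$-Lipschitz, which means that
\begin{equation}\label{eq:iso}
I(u)\ge\varphi(\Phi^{-1}(u)),\qquad 0<u<1 .
\end{equation}
The step $\Z^{j:\lambda}$ has density $W_j(Q(\av.\z))$ with respect to $\nu_{\de}$, where
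\[
W_j(u)=\lambda\binom{\lambda-1}{j-1}u^{j-1}(1-u)^{\lambda-j}\le\lambda .
\]
Its distribution is log-concave by (F1). So is that of the step of the $(1+1)$-ES, which is $\nu_{\de}$ conditioned on $S\le0$. The next lemma splits the mean step into a pull along the gradient and a push from each constraint.

\begin{lemma}\label{lm:force}
Let $\Z$ be one of the steps $\Z^{j:\lambda}$ or the step of the $(1+1)$-ES. There is a real number $b$ such that
\begin{equation}\label{eq:force}
\E\Z=-b\,\av+\A^T\F ,
\end{equation}
where $F_i\ge0$ is the density at $0$ of $\delta_i+\n_i.\Z$. The values $b_j$ associated with the steps $\Z^{j:\lambda}$ satisfy $\sum_jw_jb_j\ge c_w$.
\end{lemma}

\begin{proof}
Write $\z\varphi(\z)=-\nabla\varphi(\z)$ and apply the divergence theorem on the support of $\Z$. The facet of the $i^{\rm th}$ constraint contributes $F_i\n_i$. For the $(1+1)$-ES the only other term comes from the facet $\av.\z=0$, and it is a multiple of $\av$.

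For $\Z^{j:\lambda}$ the other term comes from the gradient $W_j'(Q(\av.\z))\,q(\av.\z)\,\av$ of the weight, so $b_j=-\int_0^1W_j'I$. The function $W=\sum_jw_jW_j$ is a Bernstein polynomial with non-increasing coefficients, hence non-increasing. By \eqref{eq:iso} and an integration by parts,
\begin{equation}\label{eq:cw}
\sum_jw_jb_j=\int_0^1|W'|\,I\ \ge\ \int_0^1|W'|\,\varphi\circ\Phi^{-1}=-\int_0^1W\,\Phi^{-1}=c_w .\qedhere
\end{equation}
\end{proof}

\section{Constant step-size case}\label{sc:cst}

In this section we consider the $(1,\lambda)$-ES with constant step-size $\sigma$ on the orthant problem. We give it one more parameter, a \emph{selection probability} $p\in(0,1]$. With probability $p$ it moves to the best of its $\lambda$ feasible candidates, and otherwise to the first one drawn. The usual algorithm has $p=1$. The step then has density $W(Q(\av.\z))$ with respect to $\nu_{\de}$, where now $W(u)=1-p+p\lambda(1-u)^{\lambda-1}$. We have
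\begin{equation}\label{eq:H}
\int_0^1W^2\le e^H,\qquad H:=\ln\big(1+p^2(\lambda-1)\big),\qquad p^2\ln\lambda\le H\le\min(\ln\lambda,\,p^2\lambda).
\end{equation}

The sequence $\de_{t+1}=\de_t+\Z_t^\star$ is a homogeneous Markov chain on $\R_+^n$. Without selection, its coordinates would be independent chains on $\R_+$ with kernel
\[
P(x,\dd y)=\frac{\varphi(y-x)}{\Phi(x)}\,\dd y .
\]
This kernel is reversible with respect to $\Phi(x)\dd x$, and its mean increment from $x$ is $h(x)$.

\subsection{Study of the stability of $(\de_t)$}

\begin{proposition}\label{pr:stab}
For all $\de\in\R_+^n$,
\begin{equation}\label{eq:drift}
\E\big(\|\de_{t+1}\|^2\mid\de_t=\de\big)\le\|\de\|^2+2n+\lambda^2-2pc_\lambda\,\av.\de .
\end{equation}
The chain $(\de_t)$ is positive and Harris-recurrent, and its invariant probability measure $\pi$ has a finite first moment.
\end{proposition}

\begin{proof}
We have $\|\de+\z\|^2-\|\de\|^2\le2\z.(\de+\z)$. The vector field $\z\mapsto\de+\z$ is tangent to every facet, so the divergence theorem produces no boundary term, and
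\[
\E\big(\Z^\star.(\de+\Z^\star)\big)=n-\int_0^1|W'(u)|\,I(u)\,\big(\av.\de+Q^{-1}(u)\big)\,\dd u .
\]
The last factor is non-negative, so we may bound $I$ from below by \eqref{eq:iso}. Each coordinate of a feasible step stochastically dominates a standard normal variable, whence $Q^{-1}\ge\Phi^{-1}$. With \eqref{eq:cw}, $|W'|\le\lambda^2$ and $|x\varphi(x)|\le1/2$, the integral is at least $pc_\lambda\av.\de-\lambda^2/2$. This proves \eqref{eq:drift}.

Since $Q\le\Phi$, the transition density from $\de$ to $\y$ is at least $\varphi(\y-\de)W(\Phi(\av.(\y-\de)))$, a continuous and positive function. The chain is thus irreducible with respect to the Lebesgue measure, and compact sets are small. The drift in \eqref{eq:drift} tends linearly to $-\infty$, so the claims follow from \cite[Theorems 11.3.4 and 14.3.7]{mt93}.
\end{proof}

We can now compute the cost of resampling in the stationary regime.

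\begin{theorem}\label{th:exact}
Consider the $(1,\lambda)$-ES with resampling, $p=1$ and any constant step-size on the orthant problem. From every feasible starting point, almost surely,
\begin{equation}
\lim_{t\to\infty}\frac1t\sum_{s<t}\Psi(\de_s)=\E_\pi\Psi=\kappa\,c_\lambda\sqrt n+O(n^{1/4}),\qquad
\kappa=2\int_0^\infty\Phi(x)\ln\frac1{\Phi(x)}\,\dd x\approx0.66 .
\end{equation}
\end{theorem}

\begin{proof}
As $0\le\Psi\le n\ln2$, the limit exists and equals $\E_\pi\Psi$ by \cite[Theorem 17.1.7]{mt93}. Let $R_0(\de)=\sum_ih(\delta_i)$. We first compute $\E_\pi R_0$ and then compare it with $\E_\pi\Psi$.

\emph{Step 1.} Apply (F3) to each coordinate of each of the $\lambda$ unsorted feasible steps. This gives $\Z^j=\N^j+\mathbf D^j$, where the pairs $(N_i^j,D_i^j)$ are independent, $\E D_i^j=h(\delta_i)$ and $\E(D_i^j)^2\le2\psi(\delta_i)$. Thus $\av.\Z^j=\av.\N^j+R_0(\de)/\sqrt n+\epsilon_j$ with $\E\epsilon_j^2\le2\Psi(\de)/n$. Taking the minimum over $j$ yields
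\[
\big|\E(\av.\Z^\star)+c_\lambda-R_0(\de)/\sqrt n\big|\le\E\max_j|\epsilon_j|\le\sqrt{2\lambda\Psi(\de)/n}.
\]
Under $\pi$ the mean step vanishes, so $|\E_\pi R_0-c_\lambda\sqrt n|\le\sqrt{2\lambda\E_\pi\Psi}$. Since $\Psi\le2R_0$, it follows that
\begin{equation}\label{eq:balance}
\E_\pi R_0=c_\lambda\sqrt n+O(n^{1/4}).
\end{equation}

\emph{Step 2.} By uniqueness, $\pi$ is invariant under permutations of the coordinates. Let $\rho$ be the common density of the coordinates, which is bounded by $2\lambda\varphi(0)$. Let $U$ be a positive function on $\R_+$, bounded away from $0$ and $\infty$. Because $W\le\lambda$, the product $\prod_iU(\delta_{t+1,i})/PU(\delta_{t,i})$ has expectation at most $\lambda$. Jensen's inequality and stationarity give
\[
\int\rho\,\Big(1-\frac{PU}{U}\Big)\le\int\rho\ln\frac U{PU}\le\frac{\ln\lambda}n .
\]
Put $r=\sqrt{\rho/\Phi}$, take $U=r+\epsilon$ and let $\epsilon\to0$. The integrand on the left is dominated by the integrable function $\Phi r(r+Pr)$, and we obtain
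\[
\mathcal E:=\frac12\iint_{\R_+^2}\varphi(x-y)\big(r(x)-r(y)\big)^2\dd x\,\dd y=\int\Phi\,r\,(r-Pr)\le\frac{\ln\lambda}n .
\]

Let $r_l$ be the mean of $r$ on $[l,l+1]$. As $\varphi(x-y)\ge\varphi(2)$ on $[l,l+2]^2$, both $\int_l^{l+1}(r-r_l)^2$ and $(r_{l+1}-r_l)^2$ are at most $C\mathcal E$. Hence $\int_l^{l+1}(r-r_0)^2\le C(l+1)^2\mathcal E$. If $\eta$ is either $\psi$ or $h$, then $\eta$ has a Gaussian tail, and the triangle inequality in $L^2(\Phi\eta)$ gives
\[
\Big|\Big(\int\rho\,\eta\Big)^{1/2}-r_0\Big(\int\Phi\,\eta\Big)^{1/2}\Big|\le C\sqrt{\mathcal E}.
\]
Now $\int_0^\infty\Phi h=1/2$ and $\int_0^\infty\Phi\psi=\kappa/2$. Eliminating $r_0$ and multiplying by $\sqrt n$, we find
\[
\big|\sqrt{\E_\pi\Psi}-\sqrt{\kappa\,\E_\pi R_0}\big|\le C\sqrt{\ln\lambda}.
\]
Together with \eqref{eq:balance} this proves the theorem.
\end{proof}

For $\lambda=10$ the leading term corresponds to about $3\cdot10^4$ draws per offspring when $n=100$, and to about $10^{14}$ when $n=1000$. The limit does not depend on $\sigma$: with a smaller step-size the parent simply settles closer to the vertex.

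\subsection{Expected running time}

Theorem~\ref{th:exact} concerns a geometric mean, whereas the running time could be dominated by rare and very expensive iterations. The following technical lemma bounds their contribution. Let $R_s(\de)=\sum_iP^sh(\delta_i)$.

\begin{lemma}\label{lm:moment}
For all $s\ge0$ we have $\sup P^sh\le\sqrt{2/(s+1)}$ and $\int_0^\infty P^sh\le1$. There is an absolute constant $B$ such that for all $T\ge0$,
\begin{equation}\label{eq:moment}
\E\big(e^{\Psi(\de_T)}\mid\de_0\big)\le\exp\big(CH\sqrt T+BR_T(\de_0)\big).
\end{equation}
\end{lemma}

The proof is in the appendix.

\begin{theorem}\label{th:upper}
Let $n\ge\lambda^2$, $\varepsilon\in(0,1)$, and let $\X_0$ be uniform on $[0,1]^n$. On the orthant problem, the $(1,\lambda)$-ES with resampling, selection probability $p$ and step-size $\sigma=pc_\lambda\varepsilon/(2\sqrt n)$ reaches $\err(\X_t)\le\varepsilon$ in an expected number of draws at most
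\begin{equation}\label{eq:upper}
\frac{C\lambda n}{p^2\varepsilon^2}\exp\big(C\sqrt{nH}\big).
\end{equation}
This is at most $C\lambda n\varepsilon^{-2}\exp(C\sqrt{n\ln\lambda})$ for $p=1$, and at most $C\lambda^2n^2\varepsilon^{-2}$ for $p=1/\sqrt{\lambda n}$.
\end{theorem}

\begin{proof}
Let $\tau$ be the first iteration with $\err(\X_t)\le\varepsilon$. For $t<\tau$ we have $\av.\de_t>\varepsilon\sqrt n/\sigma=2n/(pc_\lambda)$, so the drift in \eqref{eq:drift} is at most $-n$. Therefore $\E\tau\le\E\|\de_0\|^2/n\le\sigma^{-2}$.

Take $T=\lceil n/H\rceil\le2n/H$ and $M=\exp(C\sqrt{nH})$ with $C$ large enough. Since $R_T\le n\sqrt{2/T}$, Lemma~\ref{lm:moment} gives $\E(e^{\Psi(\de_t)}\mid\de_{t-T})\le M$ for every $t\ge T$.

For $t<T$ we average \eqref{eq:moment} over $\X_0$. The function $BP^th$ is bounded by an absolute constant, so
\[
\E e^{BR_t(\de_0)}\le\Big(1+C\sigma\int_0^\infty P^th\Big)^n\le e^{Cn\sigma}.
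\]
By \eqref{eq:H}, $n\sigma\le\sqrt{nH}$, and thus $\E e^{\Psi(\de_t)}\le M$ for $t<T$ as well. The expected number of draws is
\[
\lambda\sum_{t\ge0}\E\big(\mathbf 1_{\{\tau>t\}}e^{\Psi(\de_t)}\big)\le\lambda M\Big(T+\sum_{t\ge T}\Pr(\tau>t-T)\Big)=\lambda M(T+\E\tau).
\]
Both $T$ and $\E\tau$ are at most $Cn/(p\varepsilon)^2$, which gives \eqref{eq:upper}. The two special cases follow from \eqref{eq:H}.
\end{proof}

\section{Step-size adaptation case}\label{sc:adapt}

We return to the general problem \eqref{eq:pb}, and to the $(\mu/\mu_w,\lambda)$-ES or the $(1+1)$-ES with an arbitrary step-size rule. There is no stationary regime to rely on, so we construct a function of the parent that decreases on average whatever the step-size, as long as draws are not too costly.

Throughout the section, $\vv$ is a unit vector orthogonal to $\av$, and $\beta$ is a number with
\begin{equation}\label{eq:beta}
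\max\big(\|\A\av\|_\infty,\|\A\vv\|_\infty\big)\le\beta\le n^{-2/5}.
\end{equation}
We set $c=c_w$ for the $(\mu/\mu_w,\lambda)$-ES and $c=c_2/2$ for the $(1+1)$-ES.

Let $\mathcal F_t$ be the information available when $\sigma_t$ has been chosen. For the $(1+1)$-ES it includes the failed draws of iteration $t$ and the fact that the next draw succeeds. Given $\mathcal F_t$, the step $\Z_t^\star$ has the distribution described in Section~\ref{sc:prelim}.

Fix a constant $k_0>0$ and let $k=k_0/\beta$. We call iteration $t$ \emph{cheap} if a draw from $(\X_t,\sigma_t)$ succeeds with probability at least $e^{-k}$. Here success means being feasible, and for the $(1+1)$-ES also being at least as good as $\X_t$. An iteration that never ends is not cheap. In a cheap iteration $\Psi(\de_t)\le k$.

Below, ``$n$ large'' may depend on $k_0$, $\chi$, $\lambda$ and the weights. It ensures in particular that $k\ge\max(1,\ln\lambda)$. The constants $C_1$ and $C_2$ do not depend on $k_0$.

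\subsection{Study of the cheap iterations}

We first bound the total push of the constraints. In the two lemmas, expectations are conditional on $\mathcal F_t$ and the index $t$ is omitted.

\begin{lemma}\label{lm:blind}
Let $C_1=24\chi$. For $n$ large, in a cheap iteration,
\[
\E(\av.\Z^\star)\le-c+C_1\beta\big(k+\Gamma(\de)\big),\qquad|\E(\vv.\Z^\star)|\le C_1\beta\big(k+\Gamma(\de)\big).
\]
\end{lemma}

\begin{proof}
Put $L=k+\Gamma(\de)$. By Lemma~\ref{lm:fea} and \eqref{eq:beta}, $\beta^2L=O(\beta+\beta^{3/2}\sqrt n)\to0$. Let $\Z$, $b$ and $\F$ be as in Lemma~\ref{lm:force}. The density of $\Z$ is at most $\lambda e^k\varphi\le e^{2k}\varphi$.

The variable $\delta_i+\n_i.\Z$ is non-negative and log-concave, so its hazard rate is at least $F_i$ on $(0,\infty)$. It is therefore at most $1$ with probability at least $1-e^{-F_i}\ge\min(F_i,1)/2$. By \eqref{eq:count},
\[
\sum_i\min(F_i,1)\le4\chi L .
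\]
In particular at most $4\chi L$ of the $F_i$ exceed $1$, so $\|\F\|_1\le4\chi L+2\sqrt{\chi L}\,\|\F\|$.

By (F3), $\|\E\Z\|\le2\sqrt k$. The scalar product of \eqref{eq:force} with $\av$ gives $|b|\le2\sqrt k+\beta\|\F\|_1$. Hence $\|\F\|\le\sqrt\chi\,\|\A^T\F\|\le\sqrt\chi\,(4\sqrt k+\beta\|\F\|_1)$, and
\[
\|\F\|_1\le12\chi L+2\chi\beta\sqrt L\,\|\F\|_1 .
\]
For $n$ large this yields $\|\F\|_1\le C_1L$. The scalar products of \eqref{eq:force} with $\av$ and $\vv$, averaged with the weights $w_j$, now give both claims for the $(\mu/\mu_w,\lambda)$-ES. They also give the second claim for the $(1+1)$-ES.

For the first claim for the $(1+1)$-ES, let $S'$ be an independent copy of $S$ and write $S^-=\max(-S,0)$. Then
\[
\E(S\mid S\le0)\le-\E S^-\le\tfrac12\E\min(S,S').
\]
The last expectation is that of $\av.\Z^\star$ for the $(1,2)$-ES in the same state. Since $\Psi(\de)\le k$, it is at most $-c_2+C_1\beta L$.
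\end{proof}

The quantity $\Gamma(\de)$ can be much larger than $k$, because many constraints may lie a few step-sizes away at little cost. However, the noise of the step then spreads these distances and lowers the smallest ones. To measure this effect we use a weighted sum of the order statistics $y_{(1)}\le\dots\le y_{(n)}$ of a vector $\y$:
\begin{equation}
G(\y)=\sum_{j=1}^n\omega_j\,y_{(j)},\qquad\omega_j=\min\big(1,(k/j)^{2/3}\big).
\end{equation}
The weights are non-increasing, so $G(\y)$ is the minimum of $\sum_i\omega_{s(i)}y_i$ over all permutations $s$. Thus $G$ is concave, positively homogeneous and non-negative on $\R_+^n$. It is $2\sqrt k$-Lipschitz, since $\sum_j\omega_j^2\le4k$.

\begin{lemma}\label{lm:G}
There is a constant $C_2$, depending only on $\chi$ and $\mu$, such that for $n$ large, in a cheap iteration,
\[
\E G(\de+\A\Z^\star)-G(\de)\le C_2k-\Gamma(\de)/C_2 .
\]
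\end{lemma}

\begin{proof}
In this proof $C$ depends on $\chi$ and $\mu$. Let $\varsigma=(\sum_jw_j^2)^{1/2}\in[\mu^{-1/2},1]$. The $\mu$ selected steps have a joint density at most $(\lambda e^k)^\mu\le e^{2\mu k}$ with respect to $\mu$ independent standard normal vectors. As a function of these steps, $G(\de+\A\Z^\star)$ is $2\sqrt{\chi k}$-Lipschitz. By (F3),
\begin{equation}\label{eq:Gcomp}
\E G(\de+\A\Z^\star)\le\E G(\de+\varsigma\A\N)+4k\sqrt{\chi\mu}.
\end{equation}
Let $D=G(\de)-\E G(\de+\varsigma\A\N)$, which is non-negative by concavity. It remains to show that $\Gamma(\de)\le C(D+k)$.

For integers $l\ge0$, let $m_l$ be the number of coordinates of $\de$ in $[l,l+1)$. Let $l^*$ maximize $2^{-l}m_l$ and put $M=m_{l^*}$. Then $m_l\le2^{l-l^*}M$ for all $l$. In particular, the number $m$ of coordinates below $l^*$ is at most $M$. We claim that
\begin{equation}\label{eq:loss}
k^{2/3}M^{1/3}\le C(D+k).
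\end{equation}
This is clear if $M<6k$. Otherwise, let $d=\lfloor M/3\rfloor\ge M/6\ge k$. For $j=1,\dots,d$, pair the coordinates of $\de$ with ranks $m+d+j$ and $m+2d+j$. Two paired coordinates $i$ and $i'$ both lie in $[l^*,l^*+1)$. Their ranks lie in $[k,2M]$ and differ by $d$, so their weights differ by at least $\frac23d\,k^{2/3}(2M)^{-5/3}$.

To bound $G(\y)$ at $\y=\de+\varsigma\A\N$, first give each coordinate the weight it has in $G(\de)$. The resulting sum has expectation $G(\de)$. Then exchange the two weights of a pair whenever this lowers the sum. If $i$ has the lower rank, the gain is the difference of the weights multiplied by
\[
(y_i-y_{i'})^+\ge\big(\varsigma(\n_i-\n_{i'}).\N-1\big)^+ .
\]
The right-hand side has expectation at least $1/C$, because $\varsigma^2\|\n_i-\n_{i'}\|^2\ge2/(\chi\mu)$. Summing over the $d$ disjoint pairs gives $D\ge d^2k^{2/3}M^{-5/3}/C$, and \eqref{eq:loss} follows.

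Finally, we have both $m_l\le2^lM$ and, by Lemma~\ref{lm:fea}, $m_l\le\chi k/\psi(l+1)$. Combining these bounds with exponents $1/3$ and $2/3$,
\[
\Gamma(\de)\le\sum_lm_l\Phi(1-l)\le(\chi k)^{2/3}M^{1/3}\sum_{l\ge0}\frac{2^{l/3}\,\Phi(1-l)}{\psi(l+1)^{2/3}} .
\]
The terms of the last series are $\exp(-l^2/6+O(l))$, so it converges. With \eqref{eq:loss} and \eqref{eq:Gcomp} this proves the lemma.
\end{proof}

\subsection{Lower bound on the running time}

\begin{theorem}\label{th:lower}
Consider the $(\mu/\mu_w,\lambda)$-ES with resampling, or the $(1+1)$-ES, on problem \eqref{eq:pb} with any step-size rule and a feasible starting point $\X_0\ne0$. Let $\vv$ and $\beta$ satisfy \eqref{eq:beta}, and let $\alpha\in(0,1)$. There is a constant $\gamma>0$, depending only on $\chi$ and $\mu$, such that the following holds for $n$ large. With probability $1-O(\beta)$, every parent produced within the first
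\begin{equation}
\exp(\gamma\,\alpha\,c/\beta)
\end{equation}
draws satisfies
\begin{equation}\label{eq:stuck}
\|\X_t\|\ \ge\ \vv.\X_t\ \ge\ \vv.\X_0-2\alpha\|\X_0\| .
\end{equation}
The threshold on $n$ and the constant in $O(\beta)$ depend only on $\alpha$, $\chi$, $\lambda$ and the weights.
\end{theorem}

\begin{proof}
By scaling we may assume that $\|\X_0\|=1$. Put $C_3=2C_1C_2$ and $\gamma=1/(8C_1+4C_2C_3)$, and choose $k_0=2\gamma\alpha c$. For $\uv\in\{0,\vv\}$ define
\[
V_{\uv}(\x)=-\uv.\x+\alpha\,\av.\x+C_3\beta\,G(\A\x).
\]
Let $\tau$ be the first iteration which is not cheap or in which $\av.\X_t>2$.

\emph{Drift.} For $t<\tau$, Lemmas~\ref{lm:blind} and~\ref{lm:G} and the homogeneity of $G$ give
\begin{align}
\E\big(V_{\uv}(\X_{t+1})-V_{\uv}(\X_t)\mid\mathcal F_t\big)
&\le\sigma_t\Big(-\alpha c+2C_1\beta\big(k+\Gamma(\de_t)\big)+C_3\beta\big(C_2k-\Gamma(\de_t)/C_2\big)\Big)\nonumber\\
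&=-\tfrac12\alpha c\,\sigma_t .\label{eq:Vdrift}
\end{align}

\emph{Bound on the step-size.} From $1=\boldsymbol\xi.\A\av$ we get $\sum_i\xi_i\ge1/\beta$, and from $\|\A^T\boldsymbol\xi\|=1$ we get $\|\boldsymbol\xi\|\le\sqrt\chi$. In a cheap iteration, Lemma~\ref{lm:fea} shows that at most $\chi k/\psi(1)\le6\chi k$ coordinates of $\de_t$ are below $1$. Hence, for $n$ large,
\[
\av.\X_t/\sigma_t=\boldsymbol\xi.\de_t\ge1/\beta-\chi\sqrt{6k}\ge1/(2\beta).
\]
Thus $\sigma_t\le4\beta$ for $t<\tau$.

\emph{Variance.} The last term of $V_{\uv}$ has Lipschitz constant $2C_3\beta\sqrt{\chi k}=O(\sqrt\beta)$, which is at most $\alpha/2$ for $n$ large. In particular $V_{\uv}$ is $2$-Lipschitz. The sorted feasible steps have density at most $\lambda!$ with respect to $\nu_{\de_t}^{\otimes\lambda}$, to which (F2) applies. For the $(1+1)$-ES, (F2) applies directly. In both cases, for $t<\tau$,
\begin{equation}\label{eq:Vvar}
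\Var\big(V_{\uv}(\X_{t+1})\mid\mathcal F_t\big)\le4\lambda!\,\sigma_t^2\le16\lambda!\,\beta\sigma_t .
\end{equation}

\emph{Conclusion.} Let $M_t$ be the martingale part of $V_{\uv}(\X_{t\wedge\tau})-V_{\uv}(\X_0)$, and let $\langle M\rangle_t$ be the sum of its conditional variances. By \eqref{eq:Vdrift} and \eqref{eq:Vvar},
\[
V_{\uv}(\X_{t\wedge\tau})-V_{\uv}(\X_0)\le M_t-y\langle M\rangle_t,\qquad y=\frac{\alpha c}{32\lambda!\,\beta}.
\]
The inequality of Dubins and Savage \cite{ds65} states that $\Pr(\exists t:M_t\ge x+y\langle M\rangle_t)\le1/(1+xy)$ for $x,y>0$. We apply it with $x=\alpha/2$ to both values of $\uv$. Recall that $G(\A\X_t)\ge0$, $\av.\X_0\le1$ and $C_3\beta G(\A\X_0)\le\alpha/2$. With probability $1-O(\beta)$ we therefore have, for all $t\le\tau$ and both values of $\uv$,
\[
-\uv.\X_t+\alpha\,\av.\X_t<-\uv.\X_0+2\alpha .
\]
The case $\uv=0$ gives $\av.\X_t<2$, so $\tau$ is the first iteration that is not cheap. The case $\uv=\vv$ gives \eqref{eq:stuck} for all $t\le\tau$, because $\av.\X_t\ge0$.

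To produce $\X_{\tau+1}$, the algorithm must succeed in a draw whose conditional probability of success is below $e^{-k}$. By the union bound, this happens within the first $e^{k/2}=\exp(\gamma\alpha c/\beta)$ draws with probability at most $e^{-k/2}=O(\beta)$.
\end{proof}

The natural choice of $\vv$ is the direction of $\X_0-(\av.\X_0)\av$. Then $\vv.\X_0=\|\X_0\|\sin\vartheta$, where $\vartheta$ is the angle between the gradient and the direction from $\X_0$ to the optimum. The theorem says that the distance to the optimum cannot be brought below $\sin\vartheta-2\alpha$ times its initial value.

For bounded $\chi$, the numbers $\cos\theta_i$ and $g_i(\X_0)/\|\X_0\|$ have a root mean square of order $n^{-1/2}$. Call them \emph{balanced} if they are all $O(n^{-1/2})$. If they are balanced and $\sin\vartheta$ is bounded below, we may take $\beta=O(n^{-1/2})$, and the lower bound is $\exp(\Omega(\sqrt n))$. On the orthant it matches Theorem~\ref{th:upper}.

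\begin{corollary}\label{co:tight}
Let $\X_0$ be uniform on $[0,1]^n$, so that $\err(\X_0)$ is close to $1/2$. Let $T^*$ be the infimum, over all step-size rules, of the expected number of draws that the $(1,\lambda)$-ES with resampling needs to reach $\err(\X_t)\le1/10$ on the orthant problem. There is an absolute constant $C$ such that for every $\lambda\ge2$ and all $n$ large enough,
\[
\exp\big(C^{-1}\sqrt{n\ln\lambda}\big)\le T^*\le\exp\big(C\sqrt{n\ln\lambda}\big).
\]
A lower bound $\exp(\Omega(\sqrt n))$ also holds for the $(\mu/\mu_w,\lambda)$-ES and the $(1+1)$-ES.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:upper} with $p=1$. For the lower bound, choose $\vv$ as above. By the law of large numbers, in probability,
\[
\|\X_0\|/\sqrt n\to1/\sqrt3,\qquad\vv.\X_0/\sqrt n\to1/\sqrt{12},\qquad\sqrt n\,\|\vv\|_\infty\to\sqrt3 .
\]
With probability tending to one we can thus apply Theorem~\ref{th:lower}, conditionally on $\X_0$, with $\chi=1$, $\beta=2/\sqrt n$ and $\alpha=1/20$. During the first $\exp(\gamma c\sqrt n/40)$ draws we then have $\vv.\X_t\ge0.22\sqrt n$, and so $\err(\X_t)\ge\vv.\X_t/(\beta n)\ge0.11$. For $\mu=1$ the constant $\gamma$ is absolute, and $c=c_\lambda$ is of order $\sqrt{\ln\lambda}$.
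\end{proof}

\section{Discussion}\label{sc:discuss}

We analysed ES with resampling at a vertex where $n$ constraints meet. With one constraint, resampling is almost free and the difficulty lies in choosing the step-size \cite{cah14,cah15}. With $n$ constraints, the rejected draws make the running time $\exp(\Omega(\sqrt n))$ under every step-size rule, and on the orthant this order is exact.

Lemma~\ref{lm:force} explains the exponent. Selection pulls along the gradient with a strength of at least $c_w$. To slide along the constraints, the algorithm needs them to push back with total strength of order $c_w\sum_i\xi_i$. A constraint pushes only by rejecting draws, and a total push $k$ costs a factor of about $e^{\Theta(k)}$ in the number of draws. At a balanced vertex the multipliers sum to order $\sqrt n$. The step-size does not appear in this balance, but the strength of selection does. This is why a selection probability of order $n^{-1/2}$ gives a polynomial running time on the orthant, still using only comparisons and feasibility tests.

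Chotard, Auger and Hansen \cite{cah14} argued for covariance matrix adaptation on the ground that it can bring the constraint angle close to $\pi/2$. Our results support their doubts about step-size adaptation alone. They also show that angles close to $\pi/2$ are not sufficient, since that is precisely the setting of Theorem~\ref{th:lower}. A fixed covariance matrix amounts to a linear change of variables, and the theorem applies whenever the transformed problem meets its assumptions.

We have not treated a covariance matrix that changes during the run, nor self-adaptation with a separate step-size for each offspring. The upper bounds and the constant $\kappa$ are proved only for the orthant. Whether the CMA-ES with resampling solves well-conditioned linear programs in polynomially many draws remains open.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lm:moment}]
\emph{Bounds on $P^sh$.} The kernel $P$ has a monotone likelihood ratio, so it maps decreasing functions to decreasing functions. Hence $\sup P^sh=P^sh(0)$, and this supremum is non-increasing in $s$. Let $(x_s)$ be the chain with kernel $P$ started at $0$. Since $\E(x_{s+1}^2-x_s^2\mid x_s)=1+x_sh(x_s)\le2$,
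\[
(s+1)P^sh(0)\le\sum_{j=0}^sP^jh(0)=\E x_{s+1}\le\sqrt{2(s+1)}.
\]
By reversibility, $\int_0^\infty P^sh\le2\int_0^\infty\Phi P^sh=2\int_0^\infty\Phi h=1$.

\emph{Removing selection on a block of iterations.} Let $\E_0$ denote expectation without selection, under which the coordinates are independent chains with kernel $P$. By \eqref{eq:H}, the likelihood ratio of $L$ iterations has second moment at most $e^{HL}$ under $\E_0$. For a function $Y\ge0$ of $\de_L$ and $r\ge2$, the inequalities of Jensen and Cauchy--Schwarz give
\[
\E Y\le\big(\E Y^{r/2}\big)^{2/r}\le\big(e^{HL}\,\E_0Y^r\big)^{1/r},
\]
where all expectations are conditional on $\de_0$. We use this in two ways. First, taking $r=2$ and using $\Phi^{-2}\le1+4h$ on $\R_+$,
\begin{equation}\label{eq:block1}
\E e^{\Psi(\de_L)}\le\exp\big(HL/2+2R_L(\de_0)\big).
\end{equation}
Second, let $s\ge1$ and $b>0$, and suppose that $2rb/\sqrt s\le\eta\le1$. Then $rbP^sh\le\eta$, and $e^z\le1+(1+\eta)z$ on $[0,\eta]$. Therefore
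\begin{equation}\label{eq:block2}
\E e^{bR_s(\de_L)}\le\exp\big(HL/r+(1+\eta)\,b\,R_{s+L}(\de_0)\big).
\end{equation}

\emph{Chaining the blocks.} The case $T=0$ of \eqref{eq:moment} follows from $\psi\le2h$. Let $T\ge1$ and $B=2e^6$, and let $J$ be the largest integer with $2^J\le\max(1,\sqrt T/(4B))$. For $0\le j\le J$ put
\[
s_j=\lceil2^{j-J}T\rceil,\qquad\eta_j=2^{(j-J)/4},\qquad r_j=\frac{\eta_j\sqrt{s_j}}{2B}.
\]
Then $s_J=T$ and $s_0\le8B\sqrt T+1$. For $j<J$ we have $s_{j+1}-s_j\le s_j\le2^{j-J+1}T$ and $r_j\ge2^{-J}\sqrt T/(2B)\ge2$.

We go backwards from time $T$, using the Markov property. Apply \eqref{eq:block1} to the last $s_0$ iterations. Then, for $j=0,\dots,J-1$, apply \eqref{eq:block2} to the iterations between $T-s_{j+1}$ and $T-s_j$, with $s=s_j$, $r=r_j$ and $\eta=\eta_j$. The coefficient $b$ starts at $2$ and never exceeds $2\prod_{j<J}(1+\eta_j)\le B$, so the condition of \eqref{eq:block2} holds at every stage. The constant terms add up to at most
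\[
\frac{Hs_0}2+\sum_{j<J}\frac{Hs_j}{r_j}\le\frac{Hs_0}2+2BH\sqrt{2T}\sum_{j<J}2^{(j-J)/4}\le CH\sqrt T .
\]
This proves \eqref{eq:moment}.
\end{proof}

\end{document}
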